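# How Many Sieve Terms Does Selection into Endogenous Groups Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sheng and Sun (2025) correct peer effect estimates for two-sided selection with a symmetric sieve whose size, at a fixed order, is free of the number of groups. We determine how large a linear sieve must be to reach a fixed small error for all exchangeable unobservables. Suppose that $\bar G<G$ of the $G$ groups are selective, and that indices, outcome errors and marginal shock densities are bounded. The logarithm of the minimal dimension is then $\bar G^{1/4}$, up to powers of $\log G$. Without exchangeability it is $G^{1/2}$. With known indices, limiting cutoffs, group averages, a rank condition and a fixed share of selective groups, sieve OLS can be uniformly consistent up to $(\log n)^4$ groups, within powers of $\log\log n$. For larger $G=o(n)$, every prespecified sieve with at most $n/(\log n)^2$ terms fails in some market: the estimated endogenous effect tends to one, whatever its true value.

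## 1 Introduction

People choose their schools and colleges, and are in turn chosen by them. A student's enrollment therefore carries information about her unobserved ability, and that information depends on all the schools she did not attend. A nonparametric correction for this selection has more arguments as the market gains schools.

Sheng and Sun (2025) address the difficulty by assuming that the unobservables are exchangeable across groups. Selection bias is then a symmetric function of the indices of the alternative groups. They approximate it by polynomials in elementary symmetric functions and obtain a $\sqrt n$-consistent estimator for a fixed number of groups. At a given order, their basis does not grow with that number, and 35 terms serve for the 53 schools in their application. They leave a growing number of groups open. In that case the required order may grow as well, and a different basis may do better.

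This paper finds the smallest dimension of any linear sieve that approximates selection bias to a given accuracy in every exchangeable market. Throughout, indices, outcome errors and marginal shock densities are bounded. We have three sets of results.

First, exchangeability reduces the dimension by a precise and limited amount. The table gives the logarithm of the minimal dimension at a fixed small accuracy, up to powers of $\log G$.

| Unobservables | Market | Log dimension |
|---|---|---|
| Not exchangeable | One- or two-sided | $G^{1/2}$ |
| Exchangeable | $\bar G$ selective groups, $1\le\bar G<G$ | $\bar G^{1/4}$ |
| Exchangeable | One-sided | $1$ |

The exchangeable lower bound needs only three unobserved types, with shocks that are i.i.d. across groups given the type. The upper bound comes from a new symmetric sieve, which uses each group's rank among groups of similar selectivity.

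Second, these bounds determine how many groups sieve OLS can handle when indices are known, cutoffs are at their limits, and peers enter through group averages. If a fixed share of groups is selective, the threshold is $(\log n)^4$, up to powers of $\log\log n$. Above it, the correction can fail completely. The corrected and uncorrected estimators then have the same wrong limit, although the rank condition holds with a universal constant.

Third, polynomial sieves need order at least $\sqrt{(\bar G-3)/3}$. The full symmetric basis of that order has at least $\exp(c\bar G^{1/3})$ terms, so it misses the optimal exponent.

These are worst-case results, and they do not conflict with fixed-$G$ asymptotics in which the sieve grows. The lower bounds concern sieves specified without knowledge of the market's distribution, and subspaces selected from them using the data. They do not cover general nonlinear estimators or bases built from estimated choice probabilities.

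The paper belongs to a literature that uses symmetry to reduce dimension, going back to Altonji and Matzkin (2005). Kim (2026) adapts the device of Sheng and Sun to multinomial sample selection. Singh, Liu and Yoganarasimhan (2023) and Monardo (2026) use permutation invariance in demand estimation, the latter building on the approximation theory of Bachmayr et al. (2024). We know of no earlier lower bound over all bases for exchangeable selection functions. General bounds for symmetric functions do not settle the question, because utility maximization generates only a small subclass of them.

The closest mathematical result is that of Klivans and Sherstov (2010), which rests on Razborov (2003). They show that approximating all disjunctions of $k$ variables takes $\exp(\Omega(\sqrt k))$ basis functions. We use their theorem, and our lower bound without exchangeability is a direct application. Feldman and Kothari (2015) obtain much smaller bases when the *inputs* have a symmetric distribution. Here the symmetry concerns the unobservables, and the distribution of indices is unrestricted. Our adversarial choice of that distribution is in the spirit of Robins and Ritov (1997). The upper bound must divide by small choice probabilities. For this step we translate variable-time amplitude amplification (Brassard et al., 2002; Ambainis, 2012) into an elementary polynomial recursion.

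Section 2 describes the model. Section 3 gives the dimension bounds, Section 4 applies them to estimation, and Section 5 concludes. Proofs are in Supplemental Appendix S.A. The letters $c$ and $C$ denote positive universal constants that may change between appearances.

## 2 Model

### 2.1 Social Interactions

There are $n$ individuals and $G\ge2$ groups. Individual $i$ joins group $g_i$ and has outcome

$$y_i=\gamma_1\bar y_{g_i}+\gamma_2\bar x_{g_i}+\gamma_3x_i+\epsilon_i\equiv X_i'\gamma+\epsilon_i. \tag{2.1}$$

The covariate $x_i$ is scalar, and bars denote averages over all members of a group.

### 2.2 Group Formation

The utility of group $g$ is $\tau_{ig}+\xi_{ig}$. Individual $i$ qualifies for it if $\eta_{ig}\ge t_{ig}$, and joins the best group for which she qualifies. The *threshold* $t_{ig}$ is the group's cutoff minus the observed part of her qualification. It is the negative of Sheng and Sun's qualification index.

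There are $\bar G$ *selective* groups with finite thresholds. The others are *open*, with $t_{ig}=-\infty$. We call $a_i=(\tau_{ig},t_{ig})_{g\le G}$ the individual's *profile* and treat it as observed.

**Assumption 1 (Sampling).** Groups form at the deterministic limiting cutoffs (Azevedo and Leshno, 2016), and everyone qualifies for some group. The vectors $(x_i,a_i,\epsilon_i,\xi_i,\eta_i)$ are i.i.d., and $(x_i,a_i)$ is independent of $(\epsilon_i,\xi_i,\eta_i)$.

**Assumption 2 (Exchangeability).** Permuting the $G$ pairs $(\xi_{ig},\eta_{ig})$ leaves their joint law with $\epsilon_i$ unchanged.

**Assumption 3 (Bounds).** We have $|x_i|,|\epsilon_i|,|\gamma_2|,|\gamma_3|\le1$ and $|\gamma_1|\le1/2$. The finite entries of $a_i$ lie in $[-6,6]$. Each $\eta_{ig}$, and each $\xi_{ig}-\xi_{ih}$ with $g\ne h$, has a density bounded by 6.

Replacing 6 by a larger number changes only constants.

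## 3 Selection Bias

Let $\sigma_g(a)$ be the probability of joining $g$ at profile $a$, and let $m_g(a)=\mathbb E[\epsilon_i1\{g_i=g\}\mid a_i=a]$. Define

$$\pi(a,g)=\big(t_g;\ \{(\tau_h-\tau_g,\,t_h)\}_{h\ne g}\big),$$

where the braces denote a multiset, and put $\pi_i=\pi(a_i,g_i)$. By Proposition 3.2 of Sheng and Sun (2025), there is a function $\lambda$ such that

$$\mathbb E[\epsilon_i\mid x_i,a_i,g_i]=m_{g_i}(a_i)/\sigma_{g_i}(a_i)=\lambda(\pi_i).$$

A *sieve* is a finite-dimensional linear space $V$ of functions of $\pi$. It is *$\delta$-accurate* if

$$\inf_{b\in V}\mathbb E[(\lambda(\pi_i)-b(\pi_i))^2]\le\delta^2$$

in every market that satisfies Assumptions 1–3. Let $K(G,\bar G,\delta)$ be the smallest dimension of such a sieve.

### 3.1 A Lower Bound for Every Sieve

**Theorem 3.1 (Lower bound).** *If $C\le\bar G<G$ and $\delta\le1/100$, then*

$$\log K(G,\bar G,\delta)\ge c\,\bar G^{1/4}.$$

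*The bound holds even among markets with unique limiting cutoffs in which the shocks are i.i.d. across groups given one of three types.*

Exchangeability prevents a shock from being aimed at a named group. In a two-sided market, however, a shock can be aimed at a *level of selectivity*. The next example shows how.

**Example 3.1.** Let $k=\lfloor\sqrt{\bar G/31}\rfloor\ge1$ and fix $B\subseteq\{1,\dots,k\}$. Write $U,U',U''$ for independent draws from the density $6u(1-u)$ on $[0,1]$. There are three equally likely types. Given the type, $\epsilon$ equals the type mean plus $U''-1/2$, and the pairs $(\xi_g,\eta_g)$ are i.i.d. and independent of $\epsilon$.

| Type | Mean of $\epsilon$ | Law of $(\xi_g,\eta_g)$ |
|---|---|---|
| Marginal | $0$ | $(U-1,\ U'-2)$ |
| Plain | $-1/2$ | $(U-1,\ U'-1)$ |
| Choosy | $1/2$ | for each $l\in B$, the $l$-shock $\big(\frac{U-3l}{k},\frac{l+U'}{k}\big)$ with probability $\frac1{2k}$; otherwise a plain shock |

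For each $j\in\{0,1\}^k$, the profile $a^j$ consists of the following positions.

| Position | Number | $(\tau,t)$ |
|---|---|---|
| Target | $10k^2$ | $(0,-1)$ |
| Reserve | $10k^2$ | $(0,3)$ |
| Tier $l=1,\dots,k$ | $10k$ each | $(3l/k,\ l/k)$ if $j_l=1$; $(0,3)$ if $j_l=0$ |
| Safety | $1$ | $(-2,-3/2)$ |
| Other selective | $\bar G-30k^2-1$ | $(0,3)$ |
| Open | $G-\bar G$ | $(-6,-\infty)$ |

Given the type, $\xi_g$ and $\eta_g$ have densities at most $9/4$, so Assumption 3's density bounds hold. Nobody passes the threshold 3. A plain individual joins a target. A marginal individual joins the safety if she qualifies, which has probability $1/2$, and otherwise joins an open group. A choosy individual always qualifies for the safety and prefers it to every open group.

Consider a position in tier $l$ with $j_l=1$. A plain shock does not qualify there, nor does an $l'$-shock with $l'<l$. An $l'$-shock with $l'>l$ qualifies but gives utility at most $-2/k$. An $l$-shock qualifies and gives positive utility, which beats every target.

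Let $f(j)$ be the probability that a choosy individual joins a target. If $j_l=1$ for some $l\in B$, then $f(j)\le(1-\frac1{2k})^{10k}<0.01$. Otherwise, she joins a target whenever one of them receives a plain shock with $\xi>-1/k$. Each does so with probability at least $1/(2k^2)$, so $f(j)>0.99$.

Let $\pi^j$ be the value of $\pi$ at a target. The probability of joining a target and the selection bias there are

$$\sigma_*(j)=\frac{1+f(j)}3,\qquad \lambda_*(j)\equiv\lambda(\pi^j)=\frac{f(j)-1}{2(f(j)+1)}. \tag{3.1}$$

Thus $4\lambda_*+1$ is within $0.04$ of the $\pm1$-valued disjunction $1-2\max_{l\in B}j_l$, where an empty maximum is zero. $\square$

Each of the $k$ tiers needs about $k$ groups to catch its shock. This gives $k\asymp\bar G^{1/2}$, and disjunctions of $k$ variables require log dimension at least of order $k^{1/2}$.

No fixed degree of smoothness restores a polynomial dimension.

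**Proposition 3.1 (Smooth shocks).** *For each integer $s\ge0$ there are $c_s,C_s>0$ with the following property. Restrict the markets in Theorem 3.1 so that, given the type, the density of $(\xi_g,\eta_g)$ and its derivatives up to order $s$ are bounded by $C_s$. If $C_s\le\bar G<G$, accuracy $1/100$ still requires dimension at least $\exp(c_s\bar G^{1/(2s+6)})$.*

### 3.2 A Sieve That Attains the Exponent

**Theorem 3.2 (Upper bound).** *For all $0\le\bar G\le G$ and $0<\delta\le1/2$,*

$$\log K(G,\bar G,\delta)\le(1+\bar G)^{1/4}(\delta^{-1}\log G)^C.$$

The sieve is built as follows. Round the indices and divide the range of thresholds into dyadic intervals. Give each group a *record*, containing its rounded indices and its preference ranks among the groups in those intervals. The basis consists of polynomials in the counts of records, interacted with the record of the chosen group.

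Ranks help because a low-ranked group that receives a low-ranked shock is almost never chosen. After such combinations are discarded, only about $G\sqrt{1+\bar G}$ group–shock pairs remain. A random assignment of shocks to groups realizes about $\sqrt{1+\bar G}$ of them. The degree needed to pick out the best is the square root of that number, up to logarithms.

For comparison, drop Assumption 2 and allow sieves of arbitrary functions of $(a_i,g_i)$. Let $K^0(G,\bar G,\delta)$ be the resulting minimal dimension.

**Proposition 3.2 (No exchangeability).** *For $G\ge C$, any $\bar G$, and $0<\delta\le1/100$,*

$$c\,G^{1/2}\le\log K^0(G,\bar G,\delta)\le G^{1/2}(\delta^{-1}\log G)^C.$$

## 4 Estimation

Given a sieve $V_n$, let $\hat\gamma$ be the coefficient on $X_i$ in the OLS regression of $y_i$ on $X_i$ and a basis of $V_n$ evaluated at $\pi_i$. The market, including $G$ and $\bar G$, may change with $n$. Define the population regressors $X_i^*=(y^*_{g_i},x^*_{g_i},x_i)'$ by

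$$x_g^*=\mathbb E[x_i\mid g_i=g],\qquad y_g^*=\frac{(\gamma_2+\gamma_3)x_g^*+\mathbb E[\epsilon_i\mid g_i=g]}{1-\gamma_1}.$$

**Assumption 4 (Rank).** $\mathbb E[\operatorname{Var}(X_i^*\mid\pi_i)]\succeq\kappa I_3$ for some $\kappa>0$ that does not depend on $n$.

**Theorem 4.1 (Consistency).** *Suppose that $(1+\bar G)(\log G)^C=o((\log n)^4)$. There are sieves $V_n$ of dimension $n^{o(1)}$ such that $\hat\gamma-\gamma\to_p0$ along every sequence of markets satisfying Assumptions 1–4.*

**Theorem 4.2 (Inconsistency).** *Suppose that $C(\log n)^4\le\bar G<G=o(n)$. Fix any $\gamma$ allowed by Assumption 3 and any sieves $V_n$ of dimension at most $n/(\log n)^2$. There are markets satisfying Assumptions 1–4, with a universal $\kappa$ and unique limiting cutoffs, in which*

$$\hat\gamma\to_p(1,-\gamma_3,\gamma_3)'. \tag{4.1}$$

*The same limit results if $V_n$ is replaced by any data-dependent subspace of it.*

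The zero subspace is allowed, so (4.1) is also the limit of uncorrected OLS. It is the tautological fit of Manski (1993), and it carries no information about $\gamma_1$ or $\gamma_2$. One-sided markets behave very differently. For $\bar G=0$, Theorem 4.1 permits $G=\exp((\log n)^c)$.

Polynomial sieves can fail with far fewer groups. Say that a sieve has *order $d$* if, for members of selective groups, its elements are polynomials of total degree at most $d$ in the finite coordinates of $\pi$.

**Proposition 4.1 (Polynomial sieves).** *Fix a sieve of order $d$, an admissible $\gamma$, and $3d^2+3<\bar G<G$. There is a fixed market satisfying Assumptions 1–4 in which the sieve's $L^2$ approximation error is at least $1/90$ and (4.1) holds as $n\to\infty$.*

The condition holds for $d=2$, $\bar G=30$ and $G=53$, the dimensions of Sheng and Sun's application. This does not show that their estimates are biased. It shows that exchangeability and the rank condition alone do not justify the second-order truncation.

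To count the terms needed at higher order, take the monomial symmetric polynomials whose exponent vectors form a subset of $\{1,\dots,u\}^2$. If $u^2<\bar G$, these $2^{u^2}$ polynomials are linearly independent, and each has degree at most $2u^3$. The full symmetric basis of order $\sqrt{(\bar G-3)/3}$ therefore has at least $\exp(c\bar G^{1/3})$ terms for large $\bar G$.

## 5 Conclusion

When a fixed share of groups is selective, exchangeability lowers the logarithm of the required sieve dimension from $G^{1/2}$ to $G^{1/4}$, up to logarithmic factors. No linear sieve does better. Selective admission is the source of the remaining cost, since the log dimension is polylogarithmic in one-sided markets. Our positive result gives consistency with known indices. The convergence rate below the threshold and the effect of estimating the indices remain to be studied.

---

# Supplemental Appendix

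## S.A Proofs

**Notation.** We write $H_M=\sum_{r=1}^M1/r$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\operatorname{dist}_\infty$ for distance in the supremum norm. We use four published results.

- **(R1)** (Klivans and Sherstov, 2010.) If a linear space of functions on $\{0,1\}^k$ approximates every $\pm1$-valued disjunction uniformly within $1/3$, its dimension is at least $\exp(c\sqrt k)$ for $k\ge C$. Disjunctions without negations suffice, because negated variables can be listed as extra variables.
- **(R2)** (Nisan and Szegedy, 1994.) If a polynomial $p$ takes values in an interval of length $h$ at $0,1,\dots,N$, and $|p'|\ge v$ somewhere on $[0,N]$, then $(\deg p)^2\ge vN/(v+h)$.
- **(R3)** (Kiefer and Wolfowitz, 1960.) For a space of dimension at most $K$ of functions on a finite set, there is a probability $\nu_0$ such that $\max_jb(j)^2\le K\sum_j\nu_0(j)b(j)^2$ for every $b$ in the space.
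- **(R4)** (Tropp, 2012.) If $B_1,\dots,B_n\in\mathbb R^K$ are i.i.d., $\mathbb E[B_iB_i']=I$ and $\|B_i\|^2\le R$, then $n^{-1}\sum_iB_iB_i'\succeq I/2$ with probability at least $1-Ke^{-n/(8R)}$.

### S.A.1 Proofs in Section 3.1

A *template* is a three-type law satisfying Assumptions 2–3, together with a finite family of profiles $a^j$ with $4\le\bar G<G$, that shares the following features of Example 3.1.

1. There are equally many targets and reserves, and reserves are never chosen.
2. Targets have identical indices and total choice probability $\sigma_*(j)\ge1/3$. The values $\pi^j$ are distinct and arise at no other position.
3. The marginal type and the safety behave as in the example. The other types always join selective groups, and $\mathbb E\epsilon=0$.

For a sieve $V$, let $V_*$ be the span of the constants and the functions $j\mapsto b(\pi^j)$, $b\in V$. A template *defeats* $V$ if $\operatorname{dist}_\infty(\lambda_*,V_*)\ge1/15$.

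**Proof of Theorem 3.1.** Suppose that $\dim V+1<\exp(c\sqrt k)$. The points $\pi^j$ do not depend on $B$. By (R1), some $B$ has a disjunction at distance more than $1/3$ from $V_*$. For this $B$, equation (3.1) gives

$$\operatorname{dist}_\infty(\lambda_*,V_*)\ge(1/3-0.04)/4>1/15.$$

By Lemma S.A.1 below, $V$ is not $1/100$-accurate. Finally, $\sqrt k\ge c\bar G^{1/4}$. $\square$

**Proof of Proposition 3.1.** Modify Example 3.1 in three ways.

- Draw $U,U',U''$ from a $C^s$ density on $\mathbb R$ that is positive exactly on $(0,1)$, symmetric about $1/2$, bounded by 2, and of exact order $u^{s+1}$ at zero.
- Give each $l$-shock probability $k^{-s-2}/2$.
- Give the targets, the reserves and each tier $A_sk^{s+2}$ positions, for a large integer $A_s$.

The $l$-shock densities have disjoint supports, and their derivatives up to order $s$ are $O(k^{s+2})$. The mixture therefore has bounded derivatives, and its marginal densities are at most 3. A plain shock has $\xi>-1/k$ with probability of order $k^{-s-2}$. Hence both bounds on $f(j)$ hold if $A_s$ is large enough. The positions fit with $k$ of order $\bar G^{1/(s+3)}$, and the preceding proof applies. $\square$

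**Lemma S.A.1 (From a template to a market).** *If a template defeats $V$, there is a market with the template's law of unobservables that satisfies Assumptions 1–4, with a universal $\kappa$, for every admissible $\gamma$. It has unique limiting cutoffs, and $\mathbb E|\lambda(\pi_i)-b(\pi_i)|\ge1/90$ for all $b\in V$.*

**Proof.** *Step 1: the covariates.* By $\ell_1$–$\ell_\infty$ duality, there is a function $\psi$ orthogonal to $V_*$ with $\sum_j|\psi(j)|=1$ and $\sum_j\psi(j)\lambda_*(j)\ge1/15$. Take $\nu_0$ from (R3) for the functions $j\mapsto b(\pi^j)$, $b\in V$. Set

$$\nu=\frac{|\psi|+\nu_0}{2},\qquad \theta(j)=\frac{\psi(j)}{24\,\nu(j)\sigma_*(j)},$$

with $0/0=0$. Then $|\theta|\le1/4$.

Divide $4\lfloor\bar G/4\rfloor$ selective groups equally among the four sign pairs $(c_g,\tilde c_g)\in\{\pm1\}^2$. Give all other groups $(0,0)$. Let $\varsigma\ge1/2$ be the fraction of selective groups with nonzero signs.

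For each individual, draw $j\sim\nu$ and an independent uniform sign $x$. Put

$$\phi(g)=\theta(j)c_g+x\tilde c_g/4.$$

Assign the selective groups to the selective positions of $a^j$ uniformly at random. Next, pair each target with a reserve. Independently in each pair, if its groups are $\{g,h\}$, place $g$ at the target with probability $(1+\phi(g)-\phi(h))/2$. This defines her profile.

Let $\varrho=\bar G/(\bar G-1)\le4/3$. Since $\sum_g\phi(g)=0$, a given target is occupied by selective group $g$ with probability

$$(1+\varrho\,\phi(g))/\bar G. \tag{S.A.1}$$

Every selective position other than a target or reserve has a uniformly distributed occupant. By exchangeability, given $j$, the pair consisting of $\epsilon$ and the chosen *position* is independent of $x$ and of the assignment.

*Step 2: the approximation error.* For $b\in V$,

$$\mathbb E|\lambda-b|\ge\sum_j\nu(j)\sigma_*(j)\,|\lambda_*(j)-b(\pi^j)|\ge\frac16\sum_j\psi(j)\big(\lambda_*(j)-b(\pi^j)\big)\ge\frac1{90}.$$

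*Step 3: group shares and means.* An individual joins a selective group with probability $5/6$, and $\epsilon$ has mean zero on that event. Use (S.A.1), $\nu\sigma_*\theta=\psi/24$ and $\sum_j\psi(j)=0$. Every selective group has share $5/(6\bar G)$, and

$$\mathbb E[\epsilon_i\mid g_i]=\beta_1c_{g_i},\qquad \mathbb E[x_i\mid g_i]=\beta_2\tilde c_{g_i}, \tag{S.A.2}$$

where

$$\beta_1=\frac\varrho{20}\sum_j\psi(j)\lambda_*(j)\ge\frac1{300},\qquad \beta_2=\frac{3\varrho}{10}\sum_j\nu(j)\sigma_*(j)\ge\frac1{10}.$$

Both means vanish in open groups, so (S.A.2) holds there too.

*Step 4: equilibrium.* Give each selective group capacity $5/(6\bar G)$ and leave open groups unconstrained. The given cutoffs then clear the limiting market.

Suppose another cutoff vector is higher exactly on a nonempty set $H$. Anyone who joins $H$ at the new cutoffs also joins $H$ at the old ones. Moreover, a positive mass of marginal individuals whose safety lies in $H$ leaves $H$. So $H$ is not filled, and the market does not clear. Symmetrically, if the cutoffs are lower exactly on a nonempty set $H$, nobody leaves $H$ and a positive mass enters from open groups. Capacity is then exceeded. Hence the cutoffs are unique.

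*Step 5: rank.* Let $\Xi_i=(c_{g_i},\tilde c_{g_i},x_i)'$. Given $\pi_i=\pi^j$, the pair $(g_i,x_i)$ has density $1+\varrho\phi\ge1/3$ relative to the uniform law on selective groups and signs. Therefore

$$\operatorname{Var}(\Xi_i\mid\pi^j)\succeq\tfrac13\operatorname{diag}(\varsigma,\varsigma,1),\qquad \mathbb E[\operatorname{Var}(\Xi_i\mid\pi_i)]\succeq I/18.$$

By (S.A.2), $X_i^*=A\Xi_i$ for a bounded triangular matrix $A$ with diagonal $(\beta_1/(1-\gamma_1),\beta_2,1)$. Its inverse is bounded by a universal constant, which gives Assumption 4. $\square$

### S.A.2 Proofs in Section 3.2

**Proof of Theorem 3.2.** Fix $0<\varepsilon\le1/4$ and let $L=\lceil\varepsilon^{-1}\log(G/\varepsilon)\rceil$. We construct one space with the following property. For every admissible law of the unobservables, it contains a function $b$ with $|b|\le1$ and

$$\sum_g|m_g(a)-\sigma_g(a)b(a,g)|\le C\varepsilon\quad\text{for every profile }a. \tag{S.A.3}$$

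*Step 1: sorting and rounding.* Subtract $\max_h\tau_h$ from every $\tau_h$. Relabel the groups in decreasing lexicographic order of $(\tau_h,t_h)$. By exchangeability, this only relabels $\sigma$ and $m$.

Next round all finite indices down to multiples of $\varepsilon/G^2$. The choice changes only if a qualification decision or a pairwise utility comparison changes. By Assumption 3, this has probability at most $6(\varepsilon/G^2)(G+\binom G2)\le6\varepsilon$. The vectors $\sigma$ and $m$ thus change by at most $12\varepsilon$ in $\ell_1$. It suffices to prove (S.A.3) for rounded profiles.

Number the $G$ shocks $s=1,\dots,G$ in decreasing order of $\xi_s$. Given $\epsilon$ and this sorted list, the assignment of shocks to groups is a uniform random matching. Call a pair $(h,s)$ *qualified* if $\eta_s\ge t_h$. Order pairs by $\tau_h+\xi_s$, breaking ties in favor of smaller $h$. Almost surely, the chosen group is that of the highest qualified pair in the matching.

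We will use the following fact:

$$\text{a uniform matching avoids a given set of }LG\text{ pairs with probability at most }3/L. \tag{S.A.4}$$

Indeed, such a set exists only if $L\le G$. The number of its pairs in the matching has mean $L$ and variance at most $L+L^2/(G-1)\le3L$. Chebyshev's inequality gives the claim.

*Step 2: discarding pairs.* Number the grid points in $[-7,6]$ increasingly from zero. Let $u_h$ be the number of the threshold of selective group $h$, and let $v_s$ count the grid points that are at most $\eta_s$. Write these integers with $D\le CL$ binary digits.

The pair $(h,s)$ is qualified exactly when $u_h<v_s$. Equivalently, for a unique string $w$, the digits of $u_h$ begin with $w0$ and those of $v_s$ begin with $w1$. The qualified pairs therefore split into rectangles $A_w\times B_w$, plus one rectangle of open groups and all shocks. Among strings of a given length, the $A_w$ are disjoint and so are the $B_w$.

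Suppose that $h$ is the $\alpha$-th group and $s$ the $\beta$-th shock of their rectangle. *Keep* the pair if $\alpha\beta\le LG$. At least $\alpha\beta-1$ qualified pairs lie above $(h,s)$. If the winning pair is discarded, the matching must therefore avoid the top $LG$ qualified pairs. By (S.A.4), this has probability at most $3/L$.

A rectangle $A\times B$ has at most $\min(|A||B|,LGH_G)\le\sqrt{|A||B|LGH_G}$ kept pairs. By Cauchy–Schwarz at each string length, the total number is at most

$$M_0=DG\sqrt{\bar GLH_G}+LGH_G.$$

Let $J\ge0$ be the least integer with $M\equiv9^JLG\ge M_0$. Then

$$3^J\le L^C(1+\bar G)^{1/4},\qquad J+H_M\le CL. \tag{S.A.5}$$

For a kept pair $e$, let $r(e)$ be the number of kept pairs above it. Let $W(e)$ be the probability that the matching contains none of them, given the sorted shocks and given that it contains $e$. In what follows, sums over $s$ or $e$ run over kept pairs only. We have shown that $\sigma$ and $m$ are within $C\varepsilon$ in $\ell_1$ of the vectors with entries

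$$\mathbb E\Big[\frac1G\sum_sW(g,s)\Big]\quad\text{and}\quad\mathbb E\Big[\frac\epsilon G\sum_sW(g,s)\Big]. \tag{S.A.6}$$

*Step 3: the function space.* The *record* of group $h$ consists of $h$, its rounded indices, and its ranks on the group side of each rectangle to which it belongs. Records depend only on the profile, and there are at most $\exp(CL^2)$ possible records.

A function of $(a,g)$ has *degree at most $d$* if it is a sum of functions, each depending only on the record of $g$ and the records at $d$ or fewer fixed positions. Degrees add under multiplication. These functions form a linear space of dimension at most $\exp(CL^2(d+1))$.

Fix the sorted shocks. Whether $(h,s')$ is kept and lies above $(g,s)$ depends only on the records of $h$ and $g$. Thus $r(g,s)$ has degree at most one, and the indicator that $(g,s)$ is kept has degree zero. Taking expectations over the shocks does not raise degrees.

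*Step 4: damping polynomials.* Define the polynomial $F_j$, of degree $3^j-1$, by

$$F_j(\sin^2\vartheta)=\frac{\sin^2(3^j\vartheta)}{9^j\sin^2\vartheta}.$$

The triple-angle formula gives $F_{j+1}(\rho)=F_j(\rho)\big(1-\tfrac43\,9^j\rho F_j(\rho)\big)^2$. Consequently, for $\rho\in[0,1]$,

$$0\le F_{j+1}(\rho)\le F_j(\rho)\le\min\Big(1,\frac1{9^j\rho}\Big),\qquad F_j(\rho)\ge1-\frac{9^j\rho}3. \tag{S.A.7}$$

The last bound follows by summing $F_{j+1}\ge F_j-\frac83\,9^j\rho$.

Put $p_j(e)=F_j(r(e)/M)$ for $0\le j\le J$. The numbers $r(e)$ are distinct elements of $\{0,\dots,M-1\}$. Hence

$$\frac1G\sum_ep_j(e)\le\frac{1+9^{-j}MH_M}{G}\le CL^2\,9^{J-j}. \tag{S.A.8}$$

Also $p_J\le LG/r$, and $p_J\ge2/3$ when $r\le LG$.

*Step 5: approximating $W$.* Let $S_l(e)$ be the expected number of $l$-element sets of kept pairs above $e$ that lie in the matching, given that it contains $e$. For $l\ge G$ it is zero. For $l<G$ it is the number of such sets that form a partial matching together with $e$, divided by

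$$(G-1)(G-2)\cdots(G-l)\ge(G/6)^l.$$

Summing over the groups involved shows that $S_l$ has degree at most $l$. For $l\ge1$ we have $S_l\le(6r/G)^l/l!\le(17r/(lG))^l$.

Let $q=136L$. Since $q$ is even, the Bonferroni inequalities give

$$W\le\sum_{l=0}^q(-1)^lS_l\le W+S_q.$$

Let $\chi$ be the probability that a $\text{Binomial}(2q+2,p_J)$ variable is at least $q+1$. It is a polynomial of degree at most $2q+2$ in $p_J$, and it satisfies:

- $\chi\le2p_J$, by Markov's inequality;
- $\chi\le(4p_J)^{q+1}$, by a union bound;
- $1-\chi\le\exp(-q/9)\le1/L$ when $r\le LG$, by Hoeffding's inequality.

The second property and $rp_J\le LG$ give $\chi S_q\le4p_J(68L/q)^q=2^{2-q}p_J$.

Define $\tilde W=\chi\sum_{l\le q}(-1)^lS_l$. It has degree at most $CL3^J$, and $0\le\tilde W\le3p_J$. We have $G^{-1}\sum_eW(e)\le1$, and by (S.A.4) the pairs with $r>LG$ contribute at most $3/L$ to this sum. Together with (S.A.8), this yields

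$$\frac1G\sum_e|\tilde W-W|\le\frac1G\sum_e\big[(1-\chi)W+\chi S_q\big]\le\frac4L+C2^{-q}L^2\le C\varepsilon.$$

Define $\tilde\sigma$ and $\tilde m$ by (S.A.6) with $\tilde W$ in place of $W$. They are within $C\varepsilon$ of $\sigma$ and $m$ in $\ell_1$, and $|\tilde m|\le\tilde\sigma$.

*Step 6: division.* Let $\omega_j(a,g)=\mathbb E[G^{-1}\sum_sp_j(g,s)]$ and $T=\sum_{j=0}^J9^j\omega_j$. Then $\omega_j$ has degree at most $3^j-1$, and $\omega_0\ge\dots\ge\omega_J\ge\tilde\sigma/3$. By (S.A.5) and (S.A.8), $\sum_gT(a,g)\le CL^39^J$.

Take $Z$ from Lemma S.A.2 below, let $N=L^5$, and set

$$b=\frac{Z\tilde m}{3}\sum_{l=0}^{N-1}\Big(1-\frac{Z\tilde\sigma}3\Big)^l.$$

Since $0\le Z\tilde\sigma/3\le1$, we have $|b|\le1$. Where $\omega_0>0$,

$$|\tilde m-\tilde\sigma b|\le\tilde\sigma\Big(1-\frac{Z\tilde\sigma}3\Big)^N\le\frac3{NZ}\le\frac{300(J+1)T}{N9^J}.$$

Where $\omega_0=0$, the left side vanishes. The sum over $g$ is thus at most $CL^4/N\le C\varepsilon$, which proves (S.A.3). The degree of $b$ is at most $L^C3^J$.

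*Step 7: conclusion.* The value of $\pi$ determines the normalized sorted profile. It also determines the position of the chosen group, up to groups with identical unrounded indices. Average each function in our space over those positions. This gives a space of functions of $\pi$ of no larger dimension. Tied groups have equal $\sigma_g$ and $m_g$, so (S.A.3) is preserved by convexity.

As $|\lambda|,|b|\le1$, we obtain $\mathbb E[(\lambda-b)^2]\le C\varepsilon$ for every distribution of profiles. Take $\varepsilon=c\delta^2$. The dimension bound follows from Step 3 and (S.A.5). $\square$

**Proof of Proposition 3.2.** For the upper bound, round as above but do not sort. A record is now a group's label and its rounded indices. For a qualified group $g$, let $r(g)$ count the qualified groups with higher utility. Given the shocks, it has degree at most one.

Let $J$ be least with $9^J\ge2G$. Put $p_j=F_j(r/G)$ for qualified groups and $p_j=0$ for the others. By (S.A.7), $p_J=1$ at the chosen group and $p_J\le1/2$ elsewhere. Hence $\tilde\sigma=\mathbb E[p_J^L]$ and $\tilde m=\mathbb E[\epsilon p_J^L]$ have $\ell_1$ error at most $G2^{-L}\le\varepsilon$. With $\omega_j=\mathbb E[p_j]$, we have $\sum_g9^j\omega_j\le9^J(1+H_G)$. Step 6 applies and gives degree at most $L^C\sqrt G$.

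For the lower bound, let everyone qualify for every group. For $j\in\{0,1\}^{G-1}$, set $\tau_G=0$ and $\tau_h=2j_h-4$ for $h<G$. Take two equally likely types, and let the $U_h$ be i.i.d. copies of $U$. The first type has $\epsilon=-1/2$ and $\xi_h=U_h$. The second has $\epsilon=1/2$ and $\xi_h=U_h+3\cdot1\{h\in B\}$, where $B\subseteq\{1,\dots,G-1\}$.

Group $G$ is chosen with probability at least $1/2$, and its selection bias is $-\frac12\max_{h\in B}j_h$. If the sieve has dimension below $\exp(c\sqrt G)$, then by (R1) this function is at distance at least $1/12$ from the restricted sieve for some $B$. Choose $\psi$ by duality and draw $j\sim|\psi|$. As in Step 2 of Lemma S.A.1, the $L^1$ error is at least $1/24$. $\square$

**Lemma S.A.2 (Division).** *Let $\omega_0\ge\dots\ge\omega_J\ge0$, where $\omega_j$ has degree at most $3^j-1$, and let $T=\sum_j9^j\omega_j$. There is a function $Z\ge0$ of degree at most $J3^J$ such that $Z\omega_J\le1$ everywhere and*

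$$Z\ge\frac{9^J}{100(J+1)T}\quad\text{wherever }\omega_0>0.$$

**Proof.** For each $l\in\{1,\dots,J+1\}$, define a sequence by

$$Z_0=9^{-l}/\omega_0,\qquad Z_{j+1}=Z_j(3-4Z_j\omega_j)^2,$$

with $Z_0=0$ where $\omega_0=0$. The function $Z_0$ has degree zero, because it depends only on the record of $g$. Since $\deg Z_{j+1}\le3\deg Z_j+2\cdot3^j$, we get $\deg Z_j\le j3^j$.

For $y\in[0,1]$ we have $y(3-4y)^2\le1$ and $(3-4y)^2\le9$. Induction and $\omega_{j+1}\le\omega_j$ therefore give $Z_j\omega_j\le1$ and $Z_j\le9^jZ_0$. It follows that

$$\frac{Z_{j+1}}{9^{j+1}}=\frac{Z_j}{9^j}\Big(1-\frac43Z_j\omega_j\Big)^2\ge\frac{Z_j}{9^j}-\frac83Z_0^2\,9^j\omega_j.$$

Summing over $j$ gives $Z_J\ge9^JZ_0(1-\frac83Z_0T)$.

Where $\omega_0>0$, we have $1\le T/\omega_0\le9^{J+1}/8$. So some $l$ gives $Z_0T\in(1/54,1/6]$, and for this $l$,

$$Z_J\ge\frac59\cdot\frac{9^J}{54T}\ge\frac{9^J}{100T}.$$

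Let $Z$ be the average of $Z_J$ over the $J+1$ values of $l$. $\square$

### S.A.3 Proofs in Section 4

Stack observations in rows, and let $\Pi$ be the orthogonal projection onto $\{(b(\pi_i))_{i\le n}:b\in V_n\}$. Write $K=\dim V_n$.

Averaging (2.1) gives $\bar y_g=((\gamma_2+\gamma_3)\bar x_g+\bar\epsilon_g)/(1-\gamma_1)$. Given memberships, $\bar x_g$ and $\bar\epsilon_g$ are averages of bounded i.i.d. variables. Hence

$$\mathbb E\sum_i\big(\bar\epsilon_{g_i}-\mathbb E[\epsilon_i\mid g_i]\big)^2\le G,\qquad \mathbb E\|X-X^*\|^2\le CG. \tag{S.A.9}$$

**Proof of Theorem 4.1.** By Theorem 3.2, we can let $\delta_n\to0$ slowly and choose $\delta_n$-accurate sieves with $K=n^{o(1)}$. The growth condition also gives $G=o(n)$. We have

$$\hat\gamma-\gamma=\big(X'(I-\Pi)X/n\big)^{-1}X'(I-\Pi)\epsilon/n.$$

By (S.A.9), replacing $X$ by $X^*$ changes each of the two sample moments by $o_p(1)$.

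Write $X_i^*=\mu_i+R_i$ with $\mu_i=\mathbb E[X_i^*\mid\pi_i]$. Given all the $\pi_i$, the $R_i$ are independent, bounded and centered. So $\mu'(I-\Pi)R/n=O_p(n^{-1/2})$ and $R'\Pi R/n=O_p(K/n)$. By Assumption 4, the smallest eigenvalue of $X^{*\prime}(I-\Pi)X^*/n$ is at least $\kappa-o_p(1)$.

Given all $(x_i,a_i,g_i)$, the errors $\epsilon_i-\lambda(\pi_i)$ are independent, bounded and centered. They contribute $O_p(n^{-1/2})$ to $X^{*\prime}(I-\Pi)\epsilon/n$. The remaining part is at most $C\|\lambda-b\|/\sqrt n$ for any $b\in V_n$, and is therefore $O_p(\delta_n)$. $\square$

**Proof of Theorem 4.2.** If the constant $C$ is large, then $K+1<\exp(c\sqrt k)$ for large $n$. As in the proof of Theorem 3.1, Example 3.1 defeats $V_n$ for some $B$. Apply Lemmas S.A.1 and S.A.3. $\square$

**Proof of Proposition 4.1.** Modify Example 3.1 as follows. The choosy type always draws $(U-3,1+U')$. There is one target, one reserve and one safety. For $j\in\{0,\dots,\bar G-3\}$, put $j$ of the remaining selective positions at $(3,1)$ and the rest at $(0,3)$. This is a template with $\lambda_*(0)=0$ and $\lambda_*(j)=-1/2$ for $j\ge1$.

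At the target, an element of the sieve is a symmetric polynomial of degree at most $d$ in the indicators of which positions are at $(3,1)$. It is therefore a polynomial of degree at most $d$ in $j$. If an element of $V_*$ were within $1/15$ of $\lambda_*$, then (R2) would apply with $v=11/30$ and $h=19/30$. It would give $d^2\ge11(\bar G-3)/30$, contrary to assumption. So the template defeats the sieve, and Lemmas S.A.1 and S.A.3 apply. $\square$

**Lemma S.A.3 (Limit of sieve OLS).** *Suppose that $G=o(n)$ and $K\le n/(\log n)^2$. In the markets constructed in Lemma S.A.1, (4.1) holds for $V_n$ and for every data-dependent subspace of it.*

**Proof.** We first show that $\|\Pi\Xi\|^2/n\to_p0$. By (S.A.1),

$$\mathbb E[\Xi_i\mid\pi_i]=(\zeta_i,0,0)',$$

where $\zeta_i=\varrho\varsigma\theta(j)$ if $\pi_i=\pi^j$, and $\zeta_i=0$ if $i$ is not at a target. Conditioning on the $\pi_i$ shows that the projection of the residuals $\Xi_i-\mathbb E[\Xi_i\mid\pi_i]$ has expected squared norm at most $3K$. It remains to bound $\|\Pi\zeta\|$.

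Let $B(\pi)$ be an $L^2$-orthonormal basis of the functions $b(\pi)1\{\text{target}\}$, $b\in V_n$, and put $B_i=B(\pi_i)$. Because $\Pr(\pi_i=\pi^j)\ge\nu_0(j)/6$, (R3) gives $\|B_i\|^2\le6K$. By (R4), $n^{-1}\sum_iB_iB_i'\succeq I/2$ with probability tending to one.

Now $\|\Pi\zeta\|$ is the supremum over $b\in V_n$ of $|\sum_i\zeta_ib(\pi_i)|/(\sum_ib(\pi_i)^2)^{1/2}$. Since $\zeta$ vanishes off the targets, restricting $b$ to the targets can only increase this ratio. On the event just described,

$$\frac{\|\Pi\zeta\|^2}{n}\le2\,\Big\|\frac1n\sum_iB_i\zeta_i\Big\|^2.$$

For $b\in V_n$,

$$\mathbb E[\zeta_ib(\pi_i)]=\frac{\varrho\varsigma}{24}\sum_j\psi(j)b(\pi^j)=0.$$

So $\mathbb E[B_i\zeta_i]=0$, and the upper bound on $\|\Pi\zeta\|^2/n$ has expectation at most $2K/n\to0$.

Since $X_i^*=A\Xi_i$, (S.A.9) now gives $\|\Pi X\|^2/n\to_p0$. The same holds for the projection onto any subspace of $V_n$, however it is selected. In either case,

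$$X'(I-\Pi)X/n=\mathbb E[X_i^*X_i^{*\prime}]+o_p(1),\qquad \mathbb E[X_i^*X_i^{*\prime}]\succeq\kappa I.$$

Let $\gamma^\circ=(1,-\gamma_3,\gamma_3)'$ and $\tilde\epsilon_i=\epsilon_i-\bar\epsilon_{g_i}$. Subtracting the group average from (2.1) gives the identity $y_i=X_i'\gamma^\circ+\tilde\epsilon_i$. The first two coordinates of $X'\tilde\epsilon$ vanish, because $\tilde\epsilon$ sums to zero in each group. By (S.A.2) and (S.A.9), the third coordinate of $X'\tilde\epsilon/n$ equals

$$\mathbb E[x_i\epsilon_i]-\beta_1\beta_2\,\mathbb E[c_{g_i}\tilde c_{g_i}]+o_p(1).$$

The first expectation is zero by independence. The second is zero because the four sign pairs have equal shares. Finally, $\|X'\Pi\tilde\epsilon\|/n\le2\|\Pi X\|/\sqrt n\to_p0$. Hence $\hat\gamma\to_p\gamma^\circ$. $\square$
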